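# Globally Defined Concave Smoothing Functions with Nonsingular Newton Systems Exist Only for Polyhedral Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing-type method of Burke and Xu for linear complementarity problems rests on the concavity of its smoothing function. Kanzow and Nagel left open whether the advantages of this approach carry over to semidefinite programs. We show that the concavity does not. Consider a square, continuously differentiable reformulation of the central path conditions of a proper cone $K$ which is defined on the whole space and has nonsingular Newton systems at all points, for all linearly independent constraints. If it is concave with respect to some closed pointed cone, even for a single value of the smoothing parameter, then $K$ is polyhedral. For semidefinite programs of order $n\ge2$ and reformulations which are also positively homogeneous and regular at strictly complementary pairs, we prove a sharp bound: up to scalar multiples, corrector steps can maintain the sign of at most one linear functional of the residual. The trace attains this bound for both functions of Kanzow and Nagel.

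**Key Words.** Semidefinite programs, smoothing-type methods, concavity, one-sided neighbourhoods, polyhedral cones.

## 1 Introduction

This paper concerns smoothing-type methods for the semidefinite program

$$\min\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i\ (i=1,\dots,m),\quad X\succeq0 \tag{1}$$

and its dual. Their central path is described, for $\tau>0$, by

$$\sum_{i=1}^m\lambda_iA_i+S=C,\qquad A_i\bullet X=b_i\ (i=1,\dots,m),\qquad X\succ0,\ \ XS=\tau^2I. \tag{2}$$

Kanzow and Nagel [7] show that the last two conditions in (2) are equivalent to $\phi(X,S,\tau)=0$, where $\phi$ is either of the functions

$$\phi_{\min}(X,S,\tau)=X+S-\big((X-S)^2+4\tau^2I\big)^{1/2}, \tag{3}$$

$$\phi_{\rm FB}(X,S,\tau)=X+S-\big(X^2+S^2+2\tau^2I\big)^{1/2}. \tag{4}$$

These functions are defined for all symmetric matrices, and the resulting Newton systems are nonsingular whenever $\tau>0$ and the $A_i$ are linearly independent, see also Chen and Tseng [4]. The iterates therefore need not be positive semidefinite.

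For the nonnegative orthant, (3) has a further property: each component is concave in $(x,s,\tau)$. A Newton step of length $\eta$ thus gives a residual $\phi^{\rm new}\le(1-\eta)\phi$. Burke and Xu [2] use this to keep their iterates in a one-sided neighbourhood, defined by $\phi\le0$ and $\|\phi\|\le\beta\tau$. Kanzow and Nagel refer to the theoretical advantages of that work in [7, Section 4] and leave their extension to semidefinite programs open. They do not list the advantages. We take the question to concern concavity and the one-sided neighbourhood.

A sign condition would be useful for matrices, too. If $D:=\phi_{\min}/2\preceq0$, then $X,S\succeq D$ and $X\bullet S\le n\tau^2+\|D\|_F^2$. If $(X,S)$ satisfies the linear equations and $(X^\circ,S^\circ)$ is strictly feasible, the identity $X\bullet S^\circ+X^\circ\bullet S=X\bullet S+X^\circ\bullet S^\circ$ then bounds $(X,S)$, however large $\beta\tau$ is.

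For particular functions and orders, obstructions are known. The absolute value is not matrix convex [1, Chapter V], so (3) is not concave in the semidefinite order. If the projection onto a proper cone is convex in the order of that same cone, then the cone is simplicial [6, 9]. These facts do not exclude another smoothing function or another order. The recent polynomial method of Dai, Diao, Liu and Zhang [5] takes a different route, based on a self-concordant convex-concave function.

We prove two results which do not depend on any formula for $\phi$.

- Let a $C^1$ square reformulation of the central path conditions of a proper cone be defined everywhere and have nonsingular Newton systems. If it is concave with respect to any closed pointed cone, then the underlying cone is polyhedral (Theorem 3.5). Only one value of $\tau$ is used, and no symmetry, homogeneity or growth condition is imposed.
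- Suppose that such a reformulation for (1), with $n\ge2$, is also positively homogeneous and regular at strictly complementary pairs. Then corrector steps cannot maintain the signs of two independent linear functionals of $\phi$, whether or not these are concave (Theorem 4.5). For (3) and (4), one sign can be maintained (Proposition 5.1).

The first proof shows that nonsingularity forces each level set of $\phi$ to extend to infinity, while concavity forces $\phi$ to lose rank there unless the boundary of the cone consists of facets.

Section 2 describes the level sets. Section 3 treats concave reformulations, and Section 4 treats sign conditions. Section 5 contains examples which delimit the results, and Section 6 gives some final remarks.

We use the following notation. $\mathbb E$ is a Euclidean space of dimension $N\ge2$, and $K\subset\mathbb E$ is a proper cone, that is, a closed, convex, pointed cone with nonempty interior. Its dual is $K^*$, and $\mathcal C:=K\times K^*$. We fix $e\in\operatorname{int}K\cap\operatorname{int}K^*$, which exists by separation. A pair $(x,s)\in\mathcal C$ is *complementary* if $\langle x,s\rangle=0$. Given a closed pointed convex cone $P\subset\mathbb R^N$, a mapping $\phi$ into $\mathbb R^N$ is *$P$-concave* if $\ell\circ\phi$ is concave for all $\ell\in P^*$. Inequalities between vectors in $\mathbb R^N$ are componentwise. Finally, $\mathcal S^n$ is the space of symmetric $n\times n$ matrices, $A\bullet B:=\operatorname{tr}(AB)$, and $L_A[Y]:=AY+YA$.

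## 2 Reformulations and Their Level Sets

In this section and the next, $\tau$ is fixed and omitted. For a program over $K$ with constraints $\langle a_i,x\rangle=b_i$, the Newton matrix at $p=(x,s)$ is the linear mapping

$$(u,\Delta\lambda,v)\mapsto\Big(\sum_{i=1}^m\Delta\lambda_ia_i+v,\ \ \big(\langle a_i,u\rangle\big)_{i=1}^m,\ \ \nabla\phi(p)(u,v)\Big). \tag{5}$$

We require the following two properties, modelled on Theorem 2.6 and Proposition 4.4 of [7].

**Assumption 2.1** *The mapping $\phi:\mathbb E\times\mathbb E\to\mathbb R^N$ is continuously differentiable, and:*

*(a) Its zero set is a nonempty subset of $\mathcal C$ on which $\langle x,s\rangle\le\nu$ for some constant $\nu$.*

*(b) The mapping (5) is bijective for every $p$ and all linearly independent $a_1,\dots,a_m$.*

Part (a) holds with $\nu=n\tau^2$ for every reformulation of $X\succ0$, $XS=\tau^2I$. More generally, it holds if the zero set is $\{(x,-\tau^2\nabla f(x)):x\in\operatorname{int}K\}$ for a logarithmically homogeneous barrier $f$. Part (b) can be expressed without reference to the data.

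**Lemma 2.2** *Assumption 2.1 (b) holds if and only if no kernel of $\nabla\phi(p)$ contains a pair $(u,v)\ne0$ with $\langle u,v\rangle=0$.*

**Proof.** An element of the kernel of (5) satisfies $\langle u,v\rangle=0$, and it vanishes if $(u,v)$ does. Conversely, let such a pair be given and take $m=1$. If $v\neq0$, choose $a_1=v$ and $\Delta\lambda=-1$. If $v=0$, choose $a_1\ne0$ orthogonal to $u$ and $\Delta\lambda=0$. In both cases (5) is singular. $\square$

This local condition has global consequences. To derive them, we use Minty's coordinates [8], namely $z=x-s$ and $w=x+s$. A connected component of a level set of $\phi$ will be called a *leaf*.

**Proposition 2.3** *Under Assumption 2.1, the form $\langle u,v\rangle$ is negative definite on each kernel of $\nabla\phi$. The leaf through a point $p$ is the graph $w=w_p(z)$ of a nonexpansive mapping $w_p:\mathbb E\to\mathbb E$, and $w_p(z)$ is continuous in $(p,z)$. In particular, any two points of one leaf satisfy*

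$$\langle x-x',s-s'\rangle\le0. \tag{6}$$

**Proof.** The form $4\langle u,v\rangle=\|u+v\|^2-\|u-v\|^2$ has signature $(N,N)$. By Lemma 2.2, it is definite on each kernel. Hence every kernel has dimension $N$, the kernels vary continuously, and the sign is the same everywhere.

Suppose that the sign is negative. Then each leaf is a closed $C^1$ submanifold on which $\|dw\|\le\|dz\|$, and its projection to the $z$-space is a local diffeomorphism. A lift of a line segment has bounded speed, so closedness allows it to be continued over the whole segment. As in Hadamard's global inverse function theorem, the projection is therefore a covering of $\mathbb E$, and hence bijective. This gives the nonexpansive mapping $w_p$ and (6).

If the sign were positive, the same argument would show that each leaf is a graph over the entire $w$-space. The zero set would contain a point with $x+s=-e$. This is impossible because $\langle e,x+s\rangle\ge0$ on $\mathcal C$.

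Finally, let $p_k\to p$. By the Arzelà–Ascoli theorem, every subsequence of $\{w_{p_k}\}$ has a locally uniformly convergent subsequence. The graph of the limit is connected, contains $p$, and lies in a level set. Hence the limit is $w_p$. $\square$

We now label the leaves near the zero set. Since $\phi$ is a submersion, there are $\delta_0>0$ and a continuous mapping $r\mapsto p(r)$ with $\phi(p(r))=r$ for $\|r\|<\delta_0$. Let $\Lambda_r$ be the leaf through $p(r)$. By Proposition 2.3, if $r_k\to r$, then every point of $\Lambda_r$ is a limit of points of $\Lambda_{r_k}$. Level sets may be disconnected, and the next result identifies the component in which a point lies.

**Lemma 2.4** *Let Assumption 2.1 hold, and let $M$ be a connected subset of $\{\|\phi\|<\delta_0\}$ which meets $\Lambda_0$. Then $p\in\Lambda_{\phi(p)}$ for every $p\in M$.*

**Proof.** The set of points with $p\in\Lambda_{\phi(p)}$ is closed in $\{\|\phi\|<\delta_0\}$ by Proposition 2.3. It is also open. Indeed, let $p$ belong to it and let $p'$ be close to $p$. The point of $\Lambda_{\phi(p')}$ with the same $z$-coordinate as $p'$ is then close to $p$. It equals $p'$ because $(z,w)\mapsto(z,\phi)$ is locally injective. $\square$

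## 3 Concave Reformulations

Throughout this section, $\phi$ satisfies Assumption 2.1 and is $P$-concave on an open convex set containing $\mathcal C$. Since $P$ is closed and pointed, $P^*$ contains a basis. After a linear change of the range, we may therefore assume that all components $\phi_i$ are concave on this set. For some $\varepsilon>0$, the set contains $-2\varepsilon(e,e)$, and by convexity it contains

$$\Omega_\varepsilon:=(K-\varepsilon e)\times(K^*-\varepsilon e).$$

We begin with a monotonicity property.

**Lemma 3.1** *We have $\phi(p+q)\ge\phi(p)$ for all $p\in\Omega_\varepsilon$ and $q\in\mathcal C$, and $\phi\le0$ at every complementary pair. Moreover, $\Lambda_0$ contains points $(te+d_t,d_t)$ with $d_t\to0$ as $t\to\infty$.*

**Proof.** Let $(x,s)$ be complementary and $t>0$. The point of $\Lambda_0$ over $z=t(x-s)$ has the form $q_t=(tx+d_t,ts+d_t)$. Since $q_t\in\mathcal C$, both $\langle x,d_t\rangle$ and $\langle s,d_t\rangle$ are nonnegative. Assumption 2.1 (a) gives

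$$t\langle x,d_t\rangle+t\langle s,d_t\rangle+\|d_t\|^2\le\nu. \tag{7}$$

Thus $q_t/t\to(x,s)$, so $(x,s)$ is a recession direction of the closed convex set $\{p\in\Omega_\varepsilon:\phi_i(p)\ge0\}$. It follows that $\phi_i$ is nondecreasing in this direction throughout $\Omega_\varepsilon$, see [10, Section 8]. The pairs $(x,0)$ and $(0,s)$ generate $\mathcal C$, which proves the first statement.

For $t\ge1$ we now have $\phi(q_t/t)\le\phi(q_t)=0$, and the second statement follows in the limit. For $(x,s)=(e,0)$, we have $d_t\in K^*$, and (7) gives $\langle e,d_t\rangle\le\nu/t$. Hence $d_t\to0$. $\square$

The next lemma shows that the $s$-components of a leaf near $\Lambda_0$ have a lower bound in the order of $K^*$ which they approach.

**Lemma 3.2** *There are $\delta\in(0,\delta_0)$, $T_0>0$ and a closed ball $B$ centred at the origin, with $B\times B\subset\Omega_{\varepsilon/2}$, such that the following statements hold for $\|r\|\le\delta$:*

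*(a) For every $x\in T_0e+K$, there is an $s\in B$ with $(x,s)\in\Lambda_r$.*

*(b) There is an $s_r\in B$ in the closure of $\{s:(x,s)\in\Lambda_r\}$ such that $s-s_r\in K^*$ for all $(x,s)\in\Lambda_r$.*

*(c) $\Lambda_r\subset\Omega_{\varepsilon/2}$.*

**Proof.** Choose a ball $B$ about the origin with $B\times B\subset\Omega_{\varepsilon/2}$. For $s\in2B$ and $t\ge0$, concavity and Lemma 3.1 give

$$\phi(te,s)\le2\phi(te,0)-\phi(te,-s)\le-\phi(0,-s).$$

Hence the monotone limit $\psi(s):=\lim_{t\to\infty}\phi(te,s)$ is finite on $2B$. It is concave and nondecreasing along $K^*$. On $B$ it is continuous, and the convergence is uniform by Dini's theorem. Since $\phi(te,s)\le\phi(x,s)\le\psi(s)$ for $x\in te+K$, we obtain

$$\sup\{\|\phi(x,s)-\psi(s)\|:x\in te+K,\ s\in B\}\to0\qquad(t\to\infty). \tag{8}$$

The points $(te+d_t,d_t)$ show that $\psi(0)=0$. Shrink $B$ so that $\|\psi\|\le\delta_0/2$ on $B$. For large $T_0$, the convex set $M:=(T_0e+K)\times B$ lies in $\{\|\phi\|<\delta_0\}$ and meets $\Lambda_0$, so Lemma 2.4 applies to it.

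We claim that

$$\hat s\in B,\quad(x,s)\in\Lambda_{\psi(\hat s)}\quad\Longrightarrow\quad s-\hat s\in K^*. \tag{9}$$

Let $y\in\operatorname{int}K$. For large $t$, the point $(ty,\hat s)$ lies on a leaf $\Lambda_{r_t}$, where $r_t\to\psi(\hat s)$. Choose $(x_t,s_t)\in\Lambda_{r_t}$ converging to $(x,s)$. By (6), $\langle ty-x_t,\hat s-s_t\rangle\le0$. Dividing by $t$ and taking the limit gives $\langle y,s-\hat s\rangle\ge0$. This proves (9).

Next, the origin is the only zero of $\psi$ in $B$. If $\psi(\hat s)=0$, then (9), applied to the points $(te+d_t,d_t)$, gives $-\hat s\in K^*$. Therefore

$$0\le\psi(-\hat s)\le2\psi(0)-\psi(\hat s)=0.$$

So $-\hat s$ is also a zero, and the same argument gives $\hat s\in K^*$. Hence $\hat s=0$.

Set $\delta:=\frac14\min_{\partial B}\|\psi\|>0$, and enlarge $T_0$ so that $\|\phi(x,s)-\psi(s)\|<\delta$ on $M$. Let $\|r\|\le\delta$ and $x\in T_0e+K$. The function $s\mapsto\|\phi(x,s)-r\|$ is less than $2\delta$ at the origin and greater than $2\delta$ on $\partial B$. It therefore has a minimizer in the interior of $B$. Since $\nabla_s\phi$ is nonsingular by Lemma 2.2, the minimum is zero. This proves (a).

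Now take $x=te$ in (a), and let $s_r$ be an accumulation point of the corresponding $s$ as $t\to\infty$. Then $\psi(s_r)=r$ by (8), and (9) gives (b).

In particular, $s\in K^*-\frac\varepsilon2e$ on $\Lambda_r$. Our assumptions are symmetric in $(x,K)$ and $(s,K^*)$. Exchanging their roles, and decreasing $\delta$ if necessary, gives (c). $\square$

We next let $x$ and $s$ tend to infinity together. Call a boundary point $\bar x$ of $K$ *smooth* if $K^*\cap\bar x^\perp$ is a single ray $\mathbb R_+\bar s$, where $\|\bar s\|=1$. Put $F:=K\cap\bar s^\perp$. Points in the relative interior of $F$ are also smooth and have the same normal, so we may assume $\bar x\in\operatorname{ri}F$. With $\bar p:=(\bar x,\bar s)$, define

$$\chi(p):=\lim_{t\to\infty}\phi(p+t\bar p)\quad(p\in\Omega_\varepsilon),\qquad Q:=\{ae:-\varepsilon/2\le a\le T_0\}\times B.$$

The set $Q$ is a compact convex subset of $\operatorname{int}\Omega_\varepsilon$ and does not depend on $\bar p$.

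**Lemma 3.3** *The mapping $\chi$ is finite and concave, and $\chi\ge\phi$. Every supergradient $(g,h)$ of a component $\chi_i$ at a point of $Q$ belongs to $\mathbb R_+\bar s\times F$ and has norm at most $L$, where $L$ is independent of $\bar p$.*

**Proof.** The limit is monotone by Lemma 3.1. Given $p\in\Omega_\varepsilon$, choose $\theta>0$ with $-\theta p\in\Omega_\varepsilon$. Then

$$\theta\phi(p+t\bar p)+\phi(-\theta p+t\bar p)\le(1+\theta)\phi(t\bar p)\le0,$$

and consequently $\phi(p)\le\chi(p)\le-\phi(-\theta p)/\theta$. One value of $\theta$ serves for all $p$ in a bounded set. Hence the concave mapping $\chi$ is bounded on a neighbourhood of $Q$, uniformly in $\bar p$. This gives the constant $L$.

Monotonicity along $\mathcal C$ implies $(g,h)\in K^*\times K$. Since $\chi$ is constant in the direction $\bar p$, we also have $\langle g,\bar x\rangle+\langle h,\bar s\rangle=0$. Both terms are nonnegative, so both vanish. $\square$

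The following lemma is the main step. It shows that no small value of $\phi$ is lost in the passage to $\chi$.

**Lemma 3.4** *The set $\chi(Q)$ contains the ball $\{r:\|r\|\le\delta\}$.*

**Proof.** Fix $\|r\|\le\delta$. For large $T$, consider the equation

$$\phi(T\bar x+ae,s)=r.$$

At $a=T_0$, Lemma 3.2 (a) provides a solution on $\Lambda_r$ with $s\in B$. Since $\nabla_s\phi$ is nonsingular, this solution can be continued to smaller values of $a$ as long as it remains bounded. The branch stays on $\Lambda_r$, and Lemma 3.2 (c), tested against $\bar s$, gives $a\ge-\varepsilon/2$ along it. The branch must therefore be unbounded. Hence there are $a_T\in[-\varepsilon/2,T_0]$ and $v_T$ with

$$(T\bar x+a_Te,\ s_r+v_T)\in\Lambda_r,\qquad\|v_T\|=\sqrt T.$$

By Lemma 3.2 (b), $v_T\in K^*$.

Apply (6) to this point and a fixed $(x',s')\in\Lambda_r$. Division by $T$ gives

$$\langle\bar x,v_T\rangle\le\langle\bar x,s'-s_r\rangle+O(T^{-1/2}).$$

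Since $s'$ can be chosen arbitrarily close to $s_r$, it follows that $\langle\bar x,v_T\rangle\to0$. This has two consequences:

$$v_T/\sqrt T\to\bar s,\qquad\langle h,v_T\rangle\to0\quad\text{for every }h\in F. \tag{10}$$

The first holds because $\bar s$ is the only unit vector in $K^*\cap\bar x^\perp$. The second holds because $c\bar x-h\in F$ for large $c$, so that $0\le\langle h,v_T\rangle\le c\langle\bar x,v_T\rangle$.

Pass to a sequence $T\to\infty$ with $a_T\to a$. If $(g,h)$ is a supergradient of $\chi_i$ at $(ae,s_r)\in Q$, Lemma 3.3 yields

$$r_i\le\chi_i(T\bar x+a_Te,s_r+v_T)\le\chi_i(ae,s_r)+(a_T-a)\langle g,e\rangle+\langle h,v_T\rangle.$$

By (10), $r\le\chi(ae,s_r)$. On the other hand, for fixed $t>0$ and large $T$, Lemma 3.1 gives

$$r\ge\phi\big(t\bar x+a_Te,\ s_r+tv_T/\sqrt T\big).$$

Letting first $T\to\infty$ and then $t\to\infty$, we get $r\ge\chi(ae,s_r)$. Thus $r=\chi(ae,s_r)$. $\square$

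It remains to compare the last two lemmas.

**Theorem 3.5** *Let $K$ be a proper cone and let $\phi$ satisfy Assumption 2.1. Suppose that, for some closed pointed convex cone $P$, the mapping $\phi$ is $P$-concave on an open convex set containing $K\times K^*$. Then $K$ is polyhedral.*

**Proof.** Let $\bar x,\bar s,F$ be as above, and put $F_1:=\{h\in F:\|h\|\le1\}$. For a unit vector $y\perp\bar s$, define $\omega(y):=\max_{h\in F_1}|\langle h,y\rangle|$. All constants below are independent of $F$ and $y$.

Let $s\in B$, and let $s'$ be its orthogonal projection onto $\{\bar s,y\}^\perp$. Lemma 3.3 gives

$$\|\chi(ae,s)-\chi(ae,s')\|=O(\omega(y))\qquad(-\varepsilon/2\le a\le T_0).$$

The pairs $(a,s')$ range over a bounded subset of a space of dimension $N-1$, on which $\chi$ is uniformly Lipschitz. For every $\theta\in(0,1]$ with $\theta\ge\omega(y)$, the set $\chi(Q)$ is therefore covered by $O(\theta^{1-N})$ balls of radius $O(\theta)$. Comparing volumes with Lemma 3.4 gives $\delta^N=O(\theta)$. Hence $\omega(y)\ge\omega_0$ for a constant $\omega_0>0$.

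We can now choose $N-1$ points of $F_1$ successively, each at distance at least $\omega_0$ from the span of its predecessors. Thus $F$ is a facet, and $F_1$ has $(N-1)$-dimensional volume at least $\omega_0^{N-1}/(N-1)!$. Distinct facets have disjoint relative interiors, and the convex body $\{x\in K:\|x\|\le1\}$ has finite surface area. So only finitely many normals $\bar s$ occur.

A full-dimensional closed convex set is the intersection of its supporting half-spaces at smooth boundary points [10, Theorem 18.8]. Hence $K$ is polyhedral. $\square$

**Corollary 3.6** *Let $n\ge2$ and $\tau>0$. Suppose that a $C^1$ mapping $\phi:\mathcal S^n\times\mathcal S^n\to\mathcal S^n$ has the zero set $\{X\succ0,\ XS=\tau^2I\}$ and satisfies Assumption 2.1 (b). Then $\phi$ is not concave with respect to any closed pointed convex cone.*

The same conclusion holds for second-order cones of dimension at least three and for the exponential cone, with any logarithmically homogeneous barrier.

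## 4 Sign Conditions for Semidefinite Programs

Concavity is only a sufficient condition for a one-sided neighbourhood to be usable. One might also be content with sign conditions on a few components. In this section we address both possibilities. We let $n\ge2$ and $N=n(n+1)/2$, and regard $\tau$ as a variable. A complementary pair $(X,S)$ is *strictly complementary* if $X+S\succ0$.

**Assumption 4.1** *The mapping $\phi:\mathcal S^n\times\mathcal S^n\times[0,\infty)\to\mathbb R^N$ has the following properties:*

*(a) It is $C^1$ for $\tau>0$. For each $\tau>0$, the mapping $\phi(\cdot,\cdot,\tau)$ has the zero set $\{X\succ0,\ XS=\tau^2I\}$ and satisfies Assumption 2.1 (b).*

*(b) It is positively homogeneous of degree one in $(X,S,\tau)$.*

*(c) For every strictly complementary pair $p$, it is $C^1$ in a relative neighbourhood of $(p,0)$, and $\nabla_{(X,S)}\phi(p,0)$ is onto.*

Fix $\sigma\in(0,1)$. At a point of the central path, the corrector direction of [7, Algorithm 4.1] is the unique solution of

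$$\sum_i\Delta\lambda_iA_i+\Delta S=0,\quad A_i\bullet\Delta X=0,\quad\nabla\phi(X,S,\tau)(\Delta X,\Delta S,\Delta\tau)=0,\quad\Delta\tau=-\sigma\tau. \tag{11}$$

A method with the sign condition $\ell(\phi)\le0$ should at least be able to take a step from such a point.

**Definition 4.2** *A linear functional $\ell$ on $\mathbb R^N$ is called sustainable if, for every program (1) with linearly independent $A_i$, every $\tau>0$ and every solution of (2), there is an $\eta\in(0,1]$ such that the direction (11) satisfies*

$$\ell\big(\phi(X+\eta\Delta X,S+\eta\Delta S,\tau+\eta\Delta\tau)\big)\le0.$$

If $\ell\circ\phi$ is concave in $(X,S,\tau)$, then $\ell$ is sustainable.

For a strictly complementary pair $p$, put

$$J_p[D]:=\nabla\phi(p,0)(D,D,0)\qquad(D\in\mathcal S^n).$$

This operator is bijective. Indeed, by (c), the kernel of $\nabla_{(X,S)}\phi(p,0)$ is a limit of kernels with $\tau>0$. By Proposition 2.3, it contains no pair $(D,D)\neq0$. Given $\ell$, we define $G_p\in\mathcal S^n$ by

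$$\ell(J_p[D])=G_p\bullet D\qquad(D\in\mathcal S^n).$$

An explicit family of programs yields a first restriction on $\ell$.

**Lemma 4.3** *Let Assumption 4.1 hold, let $u\in\mathbb R^n$ be a unit vector, and put $\Pi:=uu^T$ and $p:=(\Pi,I-\Pi)$. If $u$ is not an eigenvector of $G_p$, then $\ell$ is not sustainable. The failure occurs on a program with one constraint.*

**Proof.** We first compare $\phi$ with the quadratic mapping $\Psi(X,S,\tau):=XS+SX-2\tau^2I$. For $\tau>0$ and $D:=\frac12\phi_{\min}(X,S,\tau)$, the point $(X-D,S-D,\tau)$ is a zero of $\phi_{\min}$, and therefore of $\phi$ and $\Psi$. As $(X,S,\tau)\to(p,0)$, we have $D\to0$ and

$$\phi=J_p[D]+o(\|D\|_F),\qquad\Psi=L_{X+S-D}[D]=2D+o(\|D\|_F).$$

Consequently,

$$\ell(\phi)=\tfrac12G_p\bullet\Psi+o(\|\Psi\|_F). \tag{12}$$

By assumption, there is a unit vector $v\perp u$ such that $H:=uv^T+vu^T$ satisfies $G_p\bullet H<0$. For $\tau\in(0,1)$, let $\alpha:=(n(1-\tau)/2)^{1/2}$ and

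$$X:=\Pi+\tau^2(I-\Pi),\qquad S:=\tau^2\Pi+(I-\Pi),$$

$$\Delta X:=\sigma\big(\alpha\tau H-(1-\sqrt\tau)X\big),\qquad\Delta S:=-\sigma\big(\alpha\tau H+(1+\sqrt\tau)S\big),\qquad\Delta\tau:=-\sigma\tau.$$

Since $\tau^2X^{-1}HX^{-1}=H$, we have $\Delta S=-2\sigma S-\tau^2X^{-1}\Delta XX^{-1}$. The direction is thus tangent to the manifold $S=\tau^2X^{-1}$, on which $\phi$ and $\Psi$ vanish. Furthermore,

$$\Delta X\bullet\Delta S=-\sigma^2\tau^2\big(2\alpha^2-n(1-\tau)\big)=0.$$

Take $m=1$, $A_1:=\Delta S$, $b_1:=A_1\bullet X$ and $C:=S$. Then $(X,0,S)$ solves (2), and our direction, with $\Delta\lambda=-1$, solves (11).

Let $q_\eta$ be the point reached with step length $\eta\in(0,1]$. Using $L_X[H]=L_S[H]=(1+\tau^2)H$, we obtain

$$\Psi(q_\eta)=\eta^2\Psi(\Delta X,\Delta S,\Delta\tau)=-2\eta^2\sigma^2\big(\alpha\tau^{3/2}(1+\tau^2)H+\alpha^2\tau^2H^2+\tau^3I\big).$$

As $\tau\to0$, the point $q_\eta/(1-\sigma\eta)$ tends to $(p,0)$ uniformly in $\eta$. Homogeneity and (12) give

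$$\ell(\phi(q_\eta))=-\frac{\eta^2\sigma^2\alpha\tau^{3/2}}{1-\sigma\eta}\big(G_p\bullet H+o(1)\big),$$

again uniformly in $\eta$. For small $\tau$, this is positive for all $\eta\in(0,1]$. $\square$

To use this restriction, we must relate the operators $J_p$ at different pairs. The leaves provide the connection. Write $J_0:=J_{(0,I)}$ and $J_1:=J_{(I,0)}$.

**Lemma 4.4** *Let Assumption 4.1 hold, let $\Pi$ be an orthogonal projector, and put $\Pi':=I-\Pi$ and $p:=(\Pi,\Pi')$. Then, for all $r\in\mathbb R^N$,*

$$\Pi\,J_p^{-1}[r]\,\Pi=\Pi\,J_1^{-1}[r]\,\Pi,\qquad\Pi'J_p^{-1}[r]\,\Pi'=\Pi'J_0^{-1}[r]\,\Pi'.$$

**Proof.** We use the leaves $\Lambda_r$ of $\phi(\cdot,\cdot,1)$. The zero set is connected and therefore equals $\Lambda_0$. By linearity, we may assume $\|r\|<\delta_0$.

Let $q$ be any strictly complementary pair, and set $f_t(D):=\phi(tq+(D,D),1)$. By (b) and (c), $\nabla f_t\to J_q$ uniformly on bounded sets as $t\to\infty$. Also, $f_t$ vanishes at $-\frac12\phi_{\min}(tq,1)$, which tends to zero. Hence $f_t\to J_q$ in $C^1$ on bounded sets. For large $t$, the mapping $f_t$ therefore has a continuous right inverse on $\{\|r\|<\delta_0\}$, and these inverses converge to $J_q^{-1}$. Lemma 2.4 now shows that there are matrices $D_t$ with

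$$tq+(D_t,D_t)\in\Lambda_r,\qquad D_t\to J_q^{-1}[r]. \tag{13}$$

Take $q=(Y,0)$ with $Y\succ0$, and apply (6) to the point (13) and a fixed $(X,S)\in\Lambda_r$. Dividing by $t$ and taking the limit gives

$$Y\bullet S\ge Y\bullet J_{(Y,0)}^{-1}[r]. \tag{14}$$

Insert for $(X,S)$ the points (13) belonging to $(I,0)$. This yields $Y\bullet J_1^{-1}[r]\ge Y\bullet J_{(Y,0)}^{-1}[r]$, and replacing $r$ by $-r$ shows that equality holds. Since $Y\succ0$ is arbitrary, (14) says that $S\succeq J_1^{-1}[r]$ on $\Lambda_r$.

Applied to the points (13) belonging to $p$, this gives $t\Pi'+D_t\succeq J_1^{-1}[r]$. Hence

$$\Pi\big(J_p^{-1}[r]-J_1^{-1}[r]\big)\Pi\succeq0.$$

Replacing $r$ by $-r$ proves the first identity. The second follows by exchanging $X$ and $S$. $\square$

We can now bound the number of sign conditions.

**Theorem 4.5** *Let $n\ge2$ and $\sigma\in(0,1)$, and let Assumption 4.1 hold. Then any two sustainable functionals are linearly dependent. Moreover, for every closed pointed convex cone $P\subset\mathbb R^N$, there are a program (1) with one constraint and a point of its central path from which every corrector step of length $\eta\in(0,1]$ violates the condition $\phi\in-P$.*

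**Proof.** Suppose that $\ell$ meets the requirement of Definition 4.2 on all programs with one constraint. Let $u$ be a unit vector and $p=(uu^T,I-uu^T)$. By Lemma 4.3, $G_p=\gamma uu^T+G'$ with $\gamma\in\mathbb R$ and $G'u=0$. Lemma 4.4 gives

$$\ell(r)=G_p\bullet J_p^{-1}[r]=\gamma\,uu^T\bullet J_1^{-1}[r]+G'\bullet J_0^{-1}[r].$$

Let $\mathcal T$ be the adjoint of $J_1^{-1}J_0$, and let $G:=G_{(0,I)}$. Substituting $r=J_0[D]$ shows that $G=\gamma\mathcal T[uu^T]+G'$, and therefore

$$Gu=\gamma\,\mathcal T[uu^T]\,u.$$

The vector $\mathcal T[uu^T]u$ does not depend on $\ell$. If $\tilde\ell$ is a second such functional, with matrix $\tilde G$, then $Gu\wedge\tilde Gu=0$ for every $u$.

We may assume $G\neq0$. Let $u$ be an eigenvector of $G$ with nonzero eigenvalue. Then $\tilde Gu=cGu$ for some $c$, so $R:=\tilde G-cG$ satisfies $Ru=0$. Polarizing the identity $Gy\wedge Ry=0$ gives $Gu\wedge Rv=0$ for every $v$. Thus $Rv$ is a multiple of $u$. By symmetry, $u^TRv=0$, so $R=0$. Since $J_0$ is bijective, $\tilde\ell=c\ell$.

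This proves the first statement. The second follows because $P^*$ contains two linearly independent functionals. $\square$

Starting slightly inside the one-sided neighbourhood does not restore a uniform step length. By continuity, the step lengths which keep $\phi\in-P$, if there are any, tend to zero as the starting point approaches the central point in Theorem 4.5.

## 5 Examples and Sharpness

We first show that the bound in Theorem 4.5 is attained.

**Proposition 5.1** *The functions (3) and (4) satisfy Assumption 4.1, and their traces are concave in $(X,S,\tau)$. For $n\ge2$, the trace is therefore sustainable, and every sustainable functional is a multiple of it.*

**Proof.** The zero sets and derivatives are given in [7, Propositions 2.3 and 2.5, Theorem 3.4]. The derivative formulas show that $J_p[D]=2D$ for (3) and $J_p[D]=D$ for (4). Homogeneity is clear.

Nonsingularity is known [4, 7]. We include the argument because the proof of Lemma 4.2 (c) in the preprint [7] treats $AB+BA$ as positive definite for all $A,B\succ0$, which is not true in general. Let $E$ be the square root in (3) or (4). The kernel of $\nabla_{(X,S)}\phi$ is given by $L_A[U]+L_B[V]=0$ with $A,B\succ0$, where

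$$A=E-(X-S),\quad B=E+(X-S),\quad AB+BA=8\tau^2I\qquad\text{for (3)},$$

$$A=E-X,\quad B=E-S,\quad AB+BA=\phi_{\rm FB}^2+2\tau^2I\qquad\text{for (4)}.$$

For a nonzero kernel element, $Y:=L_B^{-1}[U]$ is nonzero, and

$$U\bullet V=-L_A[Y]\bullet L_B[Y]=-2\operatorname{tr}(AYBY)-\operatorname{tr}\big(Y^2(AB+BA)\big)<0.$$

Hence Lemma 2.2 applies.

Finally, $\operatorname{tr}E$ is the nuclear norm of the block matrix $[X-S,\ 2\tau I]$ or $[X,\ S,\ \sqrt2\tau I]$, and is therefore convex. $\square$

The trace condition is too weak for the boundedness property mentioned in Section 1. Take $n=2$, $A_1=\operatorname{diag}(0,1)$, $b_1=1$ and $C=I$, for which $X=S=I$ is strictly feasible. The points $X=\operatorname{diag}(t,1)$, $S=\operatorname{diag}(1,-1)$, $\lambda=2$ satisfy the linear equations. At $\tau=1$, they have $\operatorname{tr}\phi_{\min}<0$ and $\|\phi_{\min}\|_F<4$ for all $t\ge1$.

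Corollary 3.6 says that a reformulation cannot combine a global domain, nonsingular Newton systems and concavity. The functions (3) and (4) have the first two properties. The next two examples realize the other two combinations.

**Example 5.2** On the domain $X\succ0$, the mapping $S-\tau^2X^{-1}$ is a Schur complement of

$$M(X,S,\tau):=\begin{pmatrix}X&\tau I\\ \tau I&S\end{pmatrix}.$$

It is therefore concave in $(X,S,\tau)$ in the semidefinite order. For $\tau>0$, its zero set is $\{X\succ0,\ XS=\tau^2I\}$. The kernel of its derivative in $(X,S)$ is given by $V=-\tau^2X^{-1}UX^{-1}$, on which $U\bullet V$ is negative definite. So all Newton systems on this domain are nonsingular.

**Example 5.3** Fix $\tau>0$, and let $\phi:=(f_1,f_2,0,\dots,0)$, where $f_1:=\operatorname{tr}\phi_{\min}$ and $-f_2$ is the squared Frobenius distance of $M=M(X,S,\tau)$ from the positive semidefinite cone. This mapping is globally defined, $C^1$ and componentwise concave. It vanishes if $X\succ0$ and $XS=\tau^2I$.

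Conversely, $f_2=0$ means $M\succeq0$. With $Z:=X-S$ and $E:=(Z^2+4\tau^2I)^{1/2}$, we have

$$f_1=(I-R)\bullet M,\qquad R:=\begin{pmatrix}ZE^{-1}&2\tau E^{-1}\\2\tau E^{-1}&-ZE^{-1}\end{pmatrix}.$$

Since $R$ is a symmetric involution with trace zero, $I-R$ is positive semidefinite of rank $n$. Thus $f_1=f_2=0$ implies $\operatorname{rank}M\le n$, and hence $XS=\tau^2I$ and $X\succ0$.

Our last example shows that "polyhedral" cannot be replaced by "simplicial" in Theorem 3.5. It uses smoothing by convolution, as in Chen and Mangasarian [3].

**Example 5.4** Let $K\subset\mathbb R^3$ be the cone over a regular polygon in the plane $x_3=1$, centred on the $x_3$-axis. Let $\Pi_K$ be the projection onto $K$, let $\xi$ be a standard Gaussian vector, and put

$$\phi(x,s):=x-\mathsf E\,\Pi_K(x-s+\xi).$$

The zeros are the pairs $\big(\mathsf E\,\Pi_K(z+\xi),\ \mathsf E\,\Pi_{K^*}(-z-\xi)\big)\in\mathcal C$. The two random vectors here are orthogonal and have total variance at most $3$ each, so their means have scalar product at most $3$. The symmetric matrix $D:=\mathsf E\,\nabla\Pi_K(z+\xi)$ satisfies $0\prec D\prec I$, and the kernel of $\nabla\phi$ consists of the pairs $(Dd,(D-I)d)$. Hence Assumption 2.1 holds.

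The cones $G-(K^*\cap G^\perp)$, with $G$ a face of $K$, tile $\mathbb R^3$. On the tile of $G$, the mapping $\Pi_K$ is the orthogonal projector onto $\operatorname{span}G$. Adjacent tiles belong to faces $F\subset G$ with $\dim G=\dim F+1$. When a line with direction $d$ crosses their common wall, the derivative of $\Pi_K$ along it jumps by $|\langle y,d\rangle|\,y$, where $y$ is the inner unit normal of $G$ at $F$ within $\operatorname{span}G$.

Each such $y$ has a positive third coordinate. This is clear if $G$ is a ray or $G=K$. If $G$ is a facet, it holds because the third unit vector projects onto the bisector of $G$. The finitely many vectors $y$ therefore generate a closed pointed cone $P$. The jump formula shows that $-\Pi_K$ is $P$-concave on generic lines, and by continuity on all lines. Hence $\phi$ is $P$-concave.

Thus every cone over a regular polygon has a concave function satisfying Assumption 2.1. The limiting circular cone, which is linearly isomorphic to the cone of positive semidefinite $2\times2$ matrices, has none.

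## 6 Final Remarks

For semidefinite programs of order at least two, no globally defined square $C^1$ reformulation of the central path with everywhere nonsingular Newton systems has the concavity used by Burke and Xu. Under homogeneity and regularity at strictly complementary pairs, at most one of the $n(n+1)/2$ sign conditions can be maintained, and for the functions of Kanzow and Nagel exactly one can.

These results concern concavity and one-sided neighbourhoods, and they make no statement about convergence rates obtained by other arguments. They do not cover reformulations with additional variables or with a function $\phi$ adapted to the constraints. We have not determined which polyhedral cones admit a concave reformulation, nor whether homogeneity can be dropped from Theorem 4.5.
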